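\documentclass[12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb}

\title{The detection boundary of the smoothness test for a multivariate density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{abstract}
A density on $[0,1]^d$ is either $s$-H\"older, or $s$-H\"older on each side of an unknown Lipschitz hypersurface, with a jump of height $n^{-a}$ on a fraction of order $n^{-u}$ of that hypersurface. We show that $n$ observations distinguish the two cases if $a$ is smaller than
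\[
\max\Big\{\frac{s}{2s+d},\ \frac{2s-1}{4s+d}-\frac u2\Big\},
\]
and that every test is asymptotically powerless if $a$ is larger. In particular, for $s(d-2)\le d$ a discontinuity along a hypersurface has the same detection exponent as a discontinuity seen at one point. For the lower bound, the edge is hidden by a hierarchy of smooth random backgrounds. The method also applies to jumps of derivatives.
\end{abstract}

\maketitle

\section{Introduction}

A smoothness test for piecewise-smooth densities on the line was constructed by \'Cmiel, Dziedziul and Wolnik \cite{CDW}. It decides whether a density, or one of its derivatives, has a jump of at least a given size, and it is based on a U-statistic for the wavelet energy at one resolution level. The authors observe that the test needs very large samples. They give no lower bound, so it is not clear whether this is a weakness of the statistic or a property of the problem.

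In this paper we determine how small a jump can be detected by any test in dimension $d\ge2$. A defect is then a hypersurface, which we call an edge. One expects that a test can collect evidence along the edge, and so find jumps which are invisible at each separate point. We show that for H\"older pieces and Lipschitz edges this is often impossible, and that whenever it is possible the energy statistic achieves it.

Let the pieces have smoothness $s$ and let $J$ be the jump, regarded as a function on the edge. The largest empirical wavelet coefficient and the empirical wavelet energy detect the edge when, respectively,
\begin{equation}\label{two}
\|J\|_\infty\ge C\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+d}}
\qquad\text{or}\qquad
\|J\|_2\ge Cn^{-\frac{2s-1}{4s+d}} .
\end{equation}
This part is standard. The main result (Theorem \ref{main}) is the converse: if both conditions fail by a power of $n$, then no test is asymptotically better than guessing. For a jump of comparable height on most of the edge, the two conditions exchange their roles at
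\[
s=\frac{d}{d-2}.
\]
Below this value the exponent is that of estimating the density at a point. Above it the energy statistic is optimal. For the class considered in \cite{CDW}, in which the $m$-th derivative jumps by $\Delta$ and the pieces are $C^{m+1}$, the necessary sample size is $\Delta^{-(2m+2+d)+o(1)}$. We prove this for all $d\geq 2$ if $m=0$, and for $2\le d\le2m+3$ if $m\ge1$.

Let us compare this with earlier work. The minimax theory of estimating an edge of fixed contrast is in \cite{KT}. The question of how faint an edge can be detected is studied in \cite{Ofir}, where thresholds are derived for matched filters. Lower bounds valid for all tests were obtained for an anomalous lattice path in \cite{ACHZ} (see also \cite{CZ}), and for bands around smooth curves in \cite{ACD}, where the case of surfaces is left open. In these lower bounds the background is known.

Here the background ranges over a H\"older ball. Testing membership in a smoothness ball appears in \cite{BN} and \cite{Car}, and it is shown in \cite{Car} that in $L^2$ the composite hypothesis gives the same rate as a simple one. Our problem behaves differently. For $d\ge3$, every single smooth density can be distinguished from edges which are fainter than \eqref{two} by a power of $n$ (Remark \ref{simple}). Hence the lower bound needs two mixtures.

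Mixtures with matching moments go back to \cite{LNS}; see also \cite{CL}, and \cite{CJKL}, \cite{KMWB} for tolerant testing. Those constructions use independent coordinates. The parts of an edge are dependent at every distance, and their amplitude at fine scales is larger than any smooth density can imitate. We deal with this in two steps. In Section \ref{rough} we construct a small piece of a random edge whose moments of all orders are well approximated by moments of smooth functions. The use of independent perturbations at many scales is borrowed from unpredictable paths \cite{BPP}, \cite{ACHZ}. In Section \ref{mask} we arrange such pieces along a Lipschitz graph and cancel their moments gradually. Each term is cancelled at the first scale at which the uncertainty about the position of the edge has made it small enough to be imitated.

\section{Piecewise-smooth densities}

Fix $d\ge2$, an integer $m\ge0$, and real numbers $s>m$ and $L>1$. Let $D=d-1$ and $\Omega=[0,1]^d$. Points are written $z=(x,y)\in\R^D\times\R$, and distances are taken in the maximum norm.

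Let $r=\lceil s\rceil-1$. For a function $f$ on $\R^d$, let $\|f\|_{C^s}$ be the maximum of the supremum norms of its derivatives of order at most $r$ and the $(s-r)$-H\"older constants of its derivatives of order $r$. We denote by $\mathcal S$ the class of densities on $\Omega$ which are restrictions of functions with $\|f\|_{C^s}\le L$.

\begin{definition}
A density $f$ on $\Omega$ has an edge of index $m$ if
\[
f(x,y)=f_0(x,y)+f_1(x,y)\one\{y>g(x)\},
\]
where
\begin{itemize}
\item $\|f_0\|_{C^s}\le L$ and $\|f_1\|_{C^s}\le L$,
\item $g:[0,1]^D\to[1/4,3/4]$ is $1$-Lipschitz,
\item the derivatives of $f_1$ of order less than $m$ vanish on the graph of $g$.
\end{itemize}
The jump is $J(x)=\partial_y^mf_1(x,g(x))$. We write $f\in\mathcal E_m(\Delta,\rho)$ if $|J|\ge\Delta$ on a set of measure at least $\rho$.
\end{definition}

Let $X_1,\dots,X_n$ be independent with density $f$. As in \cite{CDW}, the presence of a defect is the null hypothesis:
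\[
H_0:f\in\mathcal E_m(\Delta,\rho)\qquad\text{against}\qquad H_1:f\in\mathcal S .
\]
The choice $s=m+1$ corresponds to the class of that paper, and then $H_1$ allows defects of higher index. The minimax risk is
\[
\mathcal R_n(\Delta,\rho)=\inf_{\text{tests}}\Big[\sup_{f\in\mathcal E_m(\Delta,\rho)}P_f(\text{reject }H_0)+\sup_{f\in\mathcal S}P_f(\text{accept }H_0)\Big]\le1 .
\]

\section{Smoothness test}

We use piecewise polynomial wavelets, similar to those of \cite{Alpert}. Let $h\le1/16$ be a power of two. For a dyadic cube $Q\subset[0,1]^D$ of side $h$ and $t\in h\Z$ put
\[
U^-=Q\times[t-h,t],\qquad U^+=Q\times[t+2h,t+3h],\qquad U=U^-\cup U^+ .
\]
We keep only the sets $U$ contained in $\Omega$. Consider the functions on $U$ which are polynomials of degree at most $r$ on each of $U^\pm$ and are orthogonal in $L^2(U)$ to all polynomials of degree at most $r$. Let $\Pi_U$ be the orthogonal projection onto this space.

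\begin{lemma}\label{local}
There are $c,C>0$ with the following properties. If $f\in\mathcal S$, then $\|\Pi_Uf\|_2\le Ch^{s+d/2}$ for all $U$. If $f$ has an edge of index $m$, then over each $Q$ there is a set $U$ with
\[
\|\Pi_Uf\|_2\ge h^{d/2}\big(c\,h^m\sup_Q|J|-Ch^s\big).
\]
\end{lemma}

\noindent\textbf{Proof}: The first claim follows from Taylor's formula, since $\Pi_U$ annihilates polynomials of degree at most $r$.

For the second, choose $t$ such that $t\le g\le t+2h$ on $Q$. Let $p_0,p_1$ be the Taylor polynomials of $f_0,f_1$ at a point of $U$. Then $f=p_0+p_1\one_{U^+}+O(h^s)$ almost everywhere on $U$. The map $p\mapsto\Pi_U(p\one_{U^+})$ is injective on polynomials of degree at most $r$. By scaling and the equivalence of norms in finite dimension,
\[
\|\Pi_U(p_1\one_{U^+})\|_2\ge c\,h^{m+d/2}\sup_{Q\times[t,t+2h]}|\partial_y^mp_1| .
\]
Finally, $\partial_y^m(f_1-p_1)=O(h^{s-m})$ on $Q\times[t,t+2h]$. \qed
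\medskip

Choose an orthonormal basis of the range of each $\Pi_U$, and let $\Psi_h$ be the union of these bases. It consists of $O(h^{-d})$ functions bounded by $Ch^{-d/2}$. It is the union of two orthonormal systems, according to the parity of $\lfloor t/3h\rfloor$. Take powers of two
\[
h_1\asymp(\log n/n)^{1/(2s+d)},\qquad h_2\asymp n^{-1/(2s+d/2)},
\]
and define
\[
M_n=\max_{\psi\in\Psi_{h_1}}\Big|\frac1n\sum_{i=1}^n\psi(X_i)\Big|,\qquad
L_n=\frac1{n(n-1)}\sum_{i\ne l}\sum_{\psi\in\Psi_{h_2}}\psi(X_i)\psi(X_l).
\]
The second statistic is the analogue of $L_{n,j}$ from \cite{CDW}.
\medskip

\noindent\textbf{Smoothness test:} we reject $H_0$ when $M_n\le C_1h_1^{s+d/2}$ and $L_n\le C_2h_2^{2s}$.

\begin{thm}\label{upper}
For every $\alpha\in(0,1)$ there are $C_1,C_2,C$ such that the following holds for large $n$. If $f\in\mathcal S$, the test rejects $H_0$ with probability at least $1-\alpha$. If $f$ has an edge of index $m$ and
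\[
\|J\|_\infty\ge C\Big(\frac{\log n}n\Big)^{\frac{s-m}{2s+d}}\qquad\text{or}\qquad\|J\|_2\ge Cn^{-\frac{2(s-m)-1}{4s+d}},
\]
it rejects $H_0$ with probability at most $\alpha$.
\end{thm}

\noindent\textbf{Proof}: All the densities are bounded by $2L$. Since $nh_1^d\ge c\log n$, Bernstein's inequality shows that, with probability at least $1-1/n$, all the averages in $M_n$ are within $C\sqrt{\log n/n}\asymp h_1^{s+d/2}$ of their expectations. Lemma \ref{local} gives the claims concerning $M_n$.

Now let $h=h_2$ and $e=\E L_n=\sum_U\|\Pi_Uf\|_2^2$. By the Hoeffding decomposition,
\begin{equation}\label{var}
\operatorname{Var}L_n\le C\Big(\frac en+\frac{h^{-d}}{n^2}\Big)\le C(eh^{2s}+h^{4s}).
\end{equation}
Lemma \ref{local} gives $e\le Ch^{2s}$ for $f\in\mathcal S$. For a density with an edge it gives
\begin{equation}\label{energy}
\sqrt e\ge c\,h^{m+1/2}\|J\|_2-Ch^{s+1/2}.
\end{equation}
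Chebyshev's inequality finishes the proof. \qed

\section{Moments of a rough edge}\label{rough}

From now on $b$ is an integer which tends to infinity. Constants may depend on $d,s,m$ and on the fixed parameters $\tau,k,K,W,I,t,N$ introduced below. They never depend on $b$, on $n$ or on a position in space. In this section $A\lesssim B$ means $A\le C(\log b)^CB$, and $\ell_j=b^{-j}$. Fix $0<\tau<1/4$.

\begin{definition}
A cell field of index $m$ is a random function
\[
\Phi=u_0+u_1\one\{y>G(x)\}
\]
with $\E\Phi=0$ and $|\Phi|\le1$, such that
\begin{itemize}
\item $u_0,u_1$ are supported in $\Omega$ and have $C^s$ norms $O(1)$,
\item $G$ has values in $[1/4,3/4]$ and Lipschitz constant $O(1)$,
\item the derivatives of $u_1$ of order less than $m$ vanish on the graph of $G$,
\item $|\partial_y^mu_1(x,G(x))|\ge1$ for $x\in[\tau,1-\tau]^D$.
\end{itemize}
\end{definition}

We measure the distance from the moments $\E\Phi^{\otimes k}$ to moments of smooth functions. For a kernel $Y\in L^2(\Omega^k)$ and a set $S\subset\Omega$ let
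\[
\nu_S(Y)=\inf\Big\{\E\prod_{i=1}^k\|T_i\|_{C^s}:\ Y=\E[T_1\otimes\dots\otimes T_k]\Big\},
\]
where $T_1,\dots,T_k$ are random functions supported in $S$, with any joint law. If $\nu_S(Y)<A$, then by reweighting the probability we can write
\begin{equation}\label{normal}
Y=A\,\E[T_1\otimes\dots\otimes T_k],\qquad\|T_i\|_{C^s}\le1 .
\end{equation}

\begin{definition}
Fix $\theta\ge0$. A kernel has cost $\kappa$ on $S$ if it is a sum $\sum_wY_w$, over a bounded range of integers $w$, with
\[
\nu_S(Y_w)\lesssim b^w,\qquad\|Y_w\|_2^2\lesssim\kappa\,b^{-\theta w}.
\]
\end{definition}

Costs multiply under tensor products. A cost is preserved by permutations of the variables, by sums of boundedly many kernels, and by expectations when $S$ is not random.

\begin{lemma}\label{dilute}
{\rm(a)} Let $Y_1,\dots,Y_p$ have cost $\kappa$ on sets $S_1,\dots,S_p$, and let each point belong to $O(1)$ of these sets. Then $\sum_lY_l$ has cost $p\kappa$ on $\bigcup_lS_l$.

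{\rm(b)} Let a random kernel $Y$ have cost $\kappa$ on a random set $S\subset B$. Suppose that $B$ is covered by $O(b^d)$ cubes, each of which meets $S$ with probability $O(1/b)$. Then $\E Y$ has cost $b^{-1-\theta}\kappa$ on $B$.
\end{lemma}

\noindent\textbf{Proof}: Let $T_{l,i}$, $1\le i\le k$, be random functions supported in $S_l$, with $C^s$ norms at most one. Take signs $\varepsilon_{l,i}$, $i<k$, independent of each other and of these functions, and put $\varepsilon_{l,k}=\prod_{i<k}\varepsilon_{l,i}$. Then
\begin{equation}\label{signs}
\E\bigotimes_{i=1}^k\Big(\sum_l\varepsilon_{l,i}T_{l,i}\Big)=\sum_l\E\bigotimes_{i=1}^kT_{l,i},
\qquad\Big\|\sum_l\varepsilon_{l,i}T_{l,i}\Big\|_{C^s}\le2\omega ,
\end{equation}
where $\omega$ is the largest number of sets $S_l$ with a common point.

In (a) we have $\omega=O(1)$. Applying \eqref{normal} and \eqref{signs} for each $w$ gives the bound for $\nu$. The $L^2$ bound follows from the bounded overlap of the supports.

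In (b), represent $Y_w$ as in \eqref{normal}, and apply \eqref{signs} to $b$ independent copies of $(S,T_1,\dots,T_k)$. Now $\omega$ is at most the maximum of $O(b^d)$ binomial variables with bounded means. Hence $\E e^\omega=O(b^d)$ and $\E\omega^k\lesssim1$, so $\nu_B(\E Y_w)\lesssim b^{w-1}$. Since $Y_w$ vanishes unless $z_1\in S$, the Cauchy--Schwarz inequality gives
\[
(\E Y_w(z_1,\dots,z_k))^2\le P(z_1\in S)\,\E Y_w(z_1,\dots,z_k)^2 .
\]
Thus $\|\E Y_w\|_2^2\lesssim b^{-1}\kappa b^{-\theta w}=b^{-1-\theta}\kappa\,b^{-\theta(w-1)}$. \qed

\begin{thm}\label{cell}
Assume one of the following conditions:
\begin{enumerate}
\item[(i)] $m=0$, $\ 0\le\theta\le d-2$ and $\theta(2s-1)\le d+2$,
\item[(ii)] $m\ge1$, $\ \theta=d-2$ and $\theta(s-m)\le2m+1$.
\end{enumerate}
Let $C_0=d+\theta(s+1)$. For every integer $W$ there is a cell field $\Phi$ of index $m$ with the following property. For every $k\ge2$, all large $b$ and every integer $0\le w\le W$ there is a kernel $H_{k,w}$ with
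\[
\nu_\Omega(H_{k,w})\le b^w,\qquad\|\E\Phi^{\otimes k}-H_{k,w}\|_2^2\le b^{C_0k-\theta w}.
\]
\end{thm}

\noindent\textbf{Proof}: Put $\Lambda=b^{C_0-1}$ and fix an integer $j_*\ge\max\{1,\theta W\}$. It is enough to find $\Phi$ and a random function $R_0$, $|R_0|\le1$, such that
\begin{equation}\label{goal}
\|\Phi-R_0\|_2^2\le\ell_{j_*}\quad\text{and}\quad\E R_0^{\otimes k}\ \text{has cost }\Lambda^k\text{ on }\Omega .
\end{equation}
Indeed, we then take for $H_{k,w}$ the sum of those terms of $\E R_0^{\otimes k}$ whose index is less than $w$. The spare factors $b$ absorb the logarithms.

Fix $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[\tau,1-\tau]^d$.
\medskip

\noindent\emph{Case} (ii). Let $\Phi=\varepsilon\chi\cdot(y-1/2)_+^m$, where $\varepsilon$ is a random sign. Take a smooth increasing $\Theta$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
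\[
\Phi_j=\chi\cdot(y-1/2)^m\,\Theta\big((y-1/2)/\ell_j\big),\qquad R_0=\varepsilon\Phi_{j_*}.
\]
The function $\Phi_{j+1}-\Phi_j$ has $C^s$ norm $O(\ell_j^m\ell_{j+1}^{-s})$ and squared $L^2$ norm $O(\ell_j^{2m+1})$. So it has cost $b^{\theta(s+1)}\ell_j^{2m+1-\theta(s-m)}\le\Lambda$. The function $\Phi_0$ has cost $1$. Hence $\Phi_{j_*}$ has cost $\Lambda$, and \eqref{goal} follows.
\medskip

\noindent\emph{Case} (i), \emph{the random edge}. Take $\phi\in C_c^\infty((-1,2)^D)$ equal to one on $[0,1]^D$. With independent $\xi_{l,q}$, uniform on $[0,1]$, define
\[
V(x)=\frac1{8n_0}\sum_{l=1}^{n_0}\cos\Big(2\pi\sum_{q\in\Z^D}\xi_{l,q}\phi(x-q)\Big).
\]
Then $|V|\le1/8$, the derivatives of $V$ are bounded, and its restrictions to sets at distance at least $3$ are independent. For each $x$ one of the numbers $\phi(x-q)$ equals one, so each inner sum is uniform modulo one. Therefore the law of $V(x)$ does not depend on $x$, and its characteristic function is $O(|\lambda|^{-n_0/2})$. We fix $n_0$ so large that this law has a density with $\lceil s\rceil$ bounded derivatives.

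Let $V_0,\dots,V_{j_*}$ be independent copies of $V$, and let $\F_j=\sigma(V_i:i<j)$. Put
\[
G_j(x)=\frac12+\sum_{i<j}\ell_iV_i(x/\ell_i),\qquad G=G_{j_*+1}.
\]
For $0\le j\le j_*$ we have
\[
\Phi_j:=\E\big[\chi\one\{y>G(x)\}\mid\F_j\big]=\chi\cdot\Theta_j\big((y-G_j(x))/\ell_j\big),
\]
where $\Theta_j$ is the distribution function of a law on $[-1/4,1/4]$ and has $\lceil s\rceil$ bounded derivatives. Hence the derivatives of $\Phi_j$ of order $p\le\lceil s\rceil$ are $O(\ell_j^{-p})$. We define
\[
\Phi=\chi\one\{y>G(x)\}-\Phi_0,\qquad R_j=\Phi_{j_*}-\Phi_j,\qquad v_j=\Phi_{j+1}-\Phi_j .
\]
Then $\Phi$ is a cell field and $\|\Phi-R_0\|_2^2\le\ell_{j_*}$. Moreover $R_j=v_j+R_{j+1}$ and $\E[R_j\mid\F_j]=0$. Both $R_j$ and $v_j$ vanish where $|y-G_j(x)|>\ell_j$.
\medskip

\noindent\emph{Case} (i), \emph{the induction}. Let $\eta=d-2-\theta\ge0$. The last inequality in (i) says that
\begin{equation}\label{half}
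d-s\theta\ge\eta/2 .
\end{equation}
We call $\varphi(x)$ a $j$-cutoff at $x_0$ if it is supported within $O(\ell_j)$ of $x_0$ and its derivatives of order $p\le\lceil s\rceil$ are $O(\ell_j^{-p})$. Let $B_j(x_0)$ be the set of points of $\Omega$ within $C\ell_j$ of $(x_0,G_j(x_0))$, with $C$ large enough. We claim that for all $k\ge2$ and all $j$-cutoffs $\varphi_1,\dots,\varphi_k$ at $x_0$,
\begin{equation}\label{claim}
\E\Big[\bigotimes_{i=1}^k\varphi_iR_j\Bigm|\F_j\Big]\quad\text{has cost}\quad\Lambda^kb^{-D}\ell_j^\eta\quad\text{on }B_j(x_0).
\end{equation}
The case $j=0$ gives \eqref{goal}, and the case $j=j_*$ is trivial. Assume \eqref{claim} for $j+1$.

We first work conditionally on $\F_{j+1}$. Use a smooth partition of unity at scale $\ell_{j+1}$ to write each $\varphi_i$ as a sum of $O(b^D)$ functions $\varphi_{i,q}$, which are $(j+1)$-cutoffs. Consider a joint cumulant of $p\ge2$ of the fields $\varphi_iR_{j+1}$, as a kernel in $p$ variables. By multilinearity it is a sum of cumulants of the fields $\varphi_{i,q_i}R_{j+1}$. The range of dependence of $R_{j+1}$ in $x$ is $3\ell_{j+1}$. So only those terms remain in which all the supports are within $O(\ell_{j+1})$ of one point $x'$.

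There are $O(b^D)$ such terms, and the sets $B_{j+1}(x')$ have bounded overlap. Each term is a fixed linear combination of tensor products of moments, so by \eqref{claim} it has cost $\Lambda^pb^{-D}\ell_{j+1}^\eta$. By Lemma \ref{dilute}(a) the whole cumulant has cost $\Lambda^p\ell_{j+1}^\eta$ on
\[
S=\{(x,y)\in B_j(x_0):|y-G_{j+1}(x)|\le C\ell_{j+1}\}.
\]
The first cumulants vanish. Passing back from cumulants to moments, we obtain:
\begin{equation}\label{slab}
\text{moments of order $p\ge2$ of the fields $\varphi_iR_{j+1}$ have cost $\Lambda^p\ell_{j+1}^\eta$ on $S$.}
\end{equation}

The function $\varphi_iv_j$ is $\F_{j+1}$-measurable. It has $C^s$ norm $O(\ell_{j+1}^{-s})$ and squared $L^2$ norm $O(\ell_j^d)$. By \eqref{half} it has cost
\begin{equation}\label{vcost}
b^{\theta(s+1)}\ell_j^{d-s\theta}\le\Lambda b^{-D}\ell_j^{\eta/2}\quad\text{on }B_j(x_0).
\end{equation}

Now substitute $R_j=v_j+R_{j+1}$ in \eqref{claim}, expand, and condition on $\F_{j+1}$. Terms with exactly one factor $R_{j+1}$ vanish. Any other term which contains $v_j$ contains either a second factor $v_j$ or a moment \eqref{slab}. By \eqref{slab} and \eqref{vcost} it has cost $\Lambda^kb^{-D}\ell_j^\eta$ on $B_j(x_0)$, and averaging over $V_j$ preserves this.

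There remains the term without $v_j$. The function $G_{j+1}$ has Lipschitz constant $O(1)$, and $V_j(x)$ has a bounded density. So, given $\F_j$, a cube of side $\ell_{j+1}$ meets $S$ with probability $O(1/b)$. By Lemma \ref{dilute}(b) the average of this term has cost
\[
b^{-1-\theta}\Lambda^k\ell_{j+1}^\eta=\Lambda^kb^{-D}\ell_j^\eta .
\]
This proves \eqref{claim}. \qed

\section{Masking procedure}\label{mask}

We first introduce an algebra in which mixtures can be compared. A \emph{series} is a sequence $Z=(Z^{(k)})_{k\ge0}$ of symmetric kernels $Z^{(k)}\in L^2(\Omega^k)$ such that
\[
|Z|_\lambda^2=\sum_{k\ge0}k!\,(\lambda n)^k\|Z^{(k)}\|_2^2<\infty\qquad\text{for all }\lambda\ge1 .
\]
Series are multiplied by the symmetrized tensor product. The Cauchy--Schwarz inequality and $\sum_i\binom ki=2^k$ give $|ZZ'|_\lambda\le|Z|_{2\lambda}|Z'|_{2\lambda}$. We write $Z=O(\delta)$ if $|Z|_\lambda\le C_\lambda\delta$ for every $\lambda$. Thus $O(\delta)O(\delta')=O(\delta\delta')$.

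We say that $Z$ \emph{lives in} a box $B$ if $Z^{(0)}=0$ and each $Z^{(k)}$ is supported in $B^k$. Series living in boxes with disjoint interiors are orthogonal in all these norms.

For a bounded random function $F$, its \emph{moment series} is
\[
\M(F)=\E e^F=\big(\E F^{\otimes k}/k!\big)_{k\ge0}.
\]
Independent sums correspond to products, and mixtures to convex combinations. We write $Z=O^*(\delta)$ if $Z$ is a finite sum
\begin{equation}\label{star}
Z=\sum_l\M(F_l)Z_l,\qquad\|F_l\|_\infty\le C/b,\qquad\sum_l|Z_l|_\lambda\le C_\lambda\delta\ \text{ for every }\lambda .
\end{equation}
The norms of the factors $\M(F_l)$ may be huge. The next lemma shows that this does no harm.

\begin{lemma}\label{tv}
Let $|F|,|F'|\le C/b$ and $\M(F')-\M(F)=O^*(\delta)$. Then for large $b$ the laws of the Poisson processes on $\Omega$ with random intensities $4n(1+F)$ and $4n(1+F')$ are at total variation distance $O(\delta)$.
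\end{lemma}

\noindent\textbf{Proof}: For a bounded function $v$ put $Z[v]=\sum_k\langle Z^{(k)},v^{\otimes k}\rangle$. This is multiplicative in $Z$. The first process $\{z_i\}$ has the generating functional
\[
\E\prod_i(1+v(z_i))=e^{4n\int v}\,\M(F)[4nv],\qquad-1\le v\le0 .
\]
Let $P_0$ be the law of the Poisson process with intensity $2n$, and let $\mathcal I_k$ be its multiple Wiener--It\^o integrals. We use the following facts (see \cite[Chapters 12 and 18]{LP}). Integrals of different orders are orthogonal, $\E\,\mathcal I_k(H)\mathcal I_k(H')=k!(2n)^k\langle H,H'\rangle$ for symmetric $H,H'$, and
\[
\prod_i(1+v(z_i))=e^{2n\int v}\sum_k\mathcal I_k(v^{\otimes k})/k! .
\]
It follows that the signed measure with density $\sum_k2^k\mathcal I_k(Z^{(k)})$ with respect to $P_0$ has total variation at most $|Z|_8$, and that its generating functional is $e^{2n\int v}Z[4nv]$.

Write $\M(F')-\M(F)$ as in \eqref{star}. Superpose the signed measure corresponding to $Z_l$ with an independent Poisson process of random intensity $2n+4nF_l\ge0$. This does not increase the total variation. The sum of the results over $l$ has the same generating functional as the difference of the two laws, so it equals that difference. \qed
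\medskip

The class $O^*(\delta)$ is preserved under multiplication by a series $O(1)$, and by $\M(F)$ with $|F|\le C/b$. This gives the following rule for independent sums of functions bounded by $C/b$. If $\M(F_l')=\M(F_l)Z_l+O^*(\delta)$ and $Z_l=O(1)$ for $l=1,2$, then
\begin{equation}\label{rule}
\M(F_1'+F_2')=\M(F_1+F_2)Z_1Z_2+O^*(\delta).
\end{equation}

\begin{definition}
A texture in a box $B$ is a random function $T$ supported in $B$ with $\|T\|_{C^s}\le C/b$. A series $Y=O(1/b)$ living in $B$ is $K$-maskable in $B$ if there are textures $T,T'$ in $B$ such that
\[
\M(T')=\M(T)(1+Y)+O^*(b^{-K}).
\]
It is maskable if it is $K$-maskable for every positive integer $K$.
\end{definition}

Changing $Y$ by $O(b^{-K})$ does not affect $K$-maskability. Any sum of textures in boxes with disjoint interiors is again a texture. We denote by $\exp_K$ and $\log_K$ the Taylor polynomials of degree $K$ of $\exp$ at $0$ and of $\log$ at $1$.

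We will use P\'olya's theorem \cite[Theorem 56]{HLP}: if a homogeneous polynomial is strictly positive on the simplex $\{t_l\ge0,\ t_0+\dots+t_p=1\}$, then its product with a sufficiently high power of $t_0+\dots+t_p$ has nonnegative coefficients.

\begin{lemma}\label{poly}
Let $P$ be a fixed real polynomial in $p$ variables with $P(0)=0$. If $Y_1,\dots,Y_p$ are $K$-maskable in $B$, then so is $P(Y_1,\dots,Y_p)$.
\end{lemma}

\noindent\textbf{Proof}: Let $\mathbf t=(t_1,\dots,t_p)$ and $\mathbf e=(1,\dots,1)$. Choose $K'\ge K$ with $2K'>\deg P$, and then $A>0$ so large that
\[
P_1(\mathbf t)=1+P(\mathbf t-\mathbf e)+A\Big(\sum_l(t_l-1)^2\Big)^{K'}
\]
is positive on $\R^p$. Its homogenization is positive on the simplex. By P\'olya's theorem there is a power $q$ of $(1+t_1+\dots+t_p)/(p+1)$ such that $q'=qP_1$ has nonnegative coefficients. Since $q(\mathbf e)=q'(\mathbf e)=1$, the coefficients of each of $q,q'$ form a probability distribution on multi-indices. Let $n_1=\deg q'$.

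Let $T_l,T_l'$ be the textures for $Y_l$. Draw a multi-index $\beta$ according to $q$. For each $l$ take $\beta_l$ copies of $T_l'$ and $n_1-\beta_l$ copies of $T_l$, all independent, and let $T$ be the sum of all these copies. Define $T'$ in the same way from $q'$. With $\mathbf Z=(1+Y_1,\dots,1+Y_p)$, the rule \eqref{rule} gives
\[
\M(T)=q(\mathbf Z)\prod_l\M(T_l)^{n_1}+O^*(b^{-K}),
\]
and the same formula holds for $T'$ and $q'$. Hence $\M(T')=\M(T)P_1(\mathbf Z)+O^*(b^{-K})$. Finally $P_1(\mathbf Z)=1+P(Y_1,\dots,Y_p)+O(b^{-K})$. \qed

\begin{lemma}\label{sums}
Let $B_1,\dots,B_p\subset B$ be boxes with disjoint interiors, where $p\le b^d$. Let $Y_l$ live in $B_l$, and suppose that $Y=\sum_lY_l=O(1/b)$.

{\rm(a)} Let $F_l,F_l'$ be supported in $B_l$ and bounded by $C/b$. If, uniformly in $l$,
\[
\M(F_l')=\M(F_l)\exp_K(Y_l)+O^*(b^{-K}),
\]
then the independent sums satisfy
\[
\M\Big(\sum_lF_l'\Big)=\M\Big(\sum_lF_l\Big)\exp_K(Y)+O^*(b^{d-K}).
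\]

{\rm(b)} If $Y_l$ is maskable in $B_l$, uniformly in $l$, then $Y$ is maskable in $B$.
\end{lemma}

\noindent\textbf{Proof}: By orthogonality, all $Y_l$ and all partial sums $Y_{\le l}$ are $O(1/b)$. Therefore
\[
\exp_K(Y_{\le l-1})\exp_K(Y_l)=\exp_K(Y_{\le l})+O(b^{-K}).
\]
It follows that consecutive terms of the sequence
\[
\M(F_1+\dots+F_l+F_{l+1}'+\dots+F_p')\exp_K(Y_{\le l}),\qquad l=0,\dots,p,
\]
differ by $O^*(b^{-K})$. This proves (a).

In (b), the series $\exp_K(Y_l)-1$ are maskable by Lemma \ref{poly}. By (a), $\exp_K(Y)-1$ is $(K-d)$-maskable. Since $\log_K(\exp_K(Y))=Y+O(b^{-K})$, Lemma \ref{poly} shows that $Y$ is $(K-d)$-maskable. Here $K>d$ is arbitrary. \qed

\begin{lemma}\label{start}
Let $T_1,\dots,T_k$ be textures in $B$, with any joint law, such that $\sqrt n\|T_i\|_2\le C/b$. Then the series $Y=\E[T_1\cdots T_k]$, which is homogeneous of degree $k$, is maskable in $B$.
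\end{lemma}

\noindent\textbf{Proof}: We have $T_i=\log_K(e^{T_i})+O(b^{-K})$. Multiplying these formulas gives
\[
T_1\cdots T_k=\sum_\beta c_\beta e^{\beta_1T_1+\dots+\beta_kT_k}+O(b^{-K}),
\]
a finite sum with fixed coefficients and $\sum_\beta c_\beta=0$. Take expectations and separate the positive and the negative coefficients. We obtain
\[
Y=c\,(\M(T)-\M(T'))+O(b^{-K}),
\]
where $c$ is fixed and $T,T'$ are textures in $B$ with $L^2$ norms at most $C/(b\sqrt n)$. The series $\M(T)-1$ and $\M(T')-1$ are $O(1/b)$, and they are masked by the pairs $(0,T)$ and $(0,T')$. Now we apply Lemma \ref{poly}. \qed
\medskip

We now arrange small boxes along a Lipschitz graph. Fix an integer $I\ge1$ and put
\[
h_x=(b+1)^{-I},\qquad h_y=h_x/(4b^2).
\]
For $0\le i\le I$, a \emph{block of level $i$} is a box of height $b^{I-i}h_y$ whose base is a cube of side $(b+1)^{-i}$. Blocks of level $I$ are called \emph{cells}. The block of level $0$ stands on $[0,1]^D\times\{1/2\}$.

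For $i<I$, divide the base of a block of level $i$ into $b^D$ equal cubes, and take in each of them the concentric cube of side $(b+1)^{-i-1}$. The part of the block over such a cube is a \emph{column}. It is a stack of $b$ blocks of level $i+1$. Note that
\begin{equation}\label{gap}
\text{distance between two columns}\ \ge\ (b+1)^{-i-1}/b\ \ge\ \text{height of the block}.
\end{equation}

Let $\Xi_I$ be a random function supported in a cell, with $|\Xi_I|\le1/b$. We define $\Xi_i$ in a block of level $i$ recursively: independently in each column we choose one of its $b$ blocks uniformly, and place a copy of $\Xi_{i+1}$ there.

\begin{definition}
Property $\mathcal P_i$ holds if for every $K$ there are textures $T,T'$ in the block $B$ of level $i$, with $T'$ defined jointly with $\Xi_i$, and boundedly many series $Y_0,Y_1,\dots$ living in $B$, such that
\begin{gather*}
\M(\Xi_i+T')=\M(T)\Big(1+\sum_{w\ge0}Y_w\Big)+O^*(b^{-K}),\\
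Y_w=O\big(b^{-1-(d-2)w/2}\big)\ \text{ for all }w,\qquad b^{-w}Y_w\text{ is maskable in }B\ \text{ for }w\le i .
\end{gather*}
\end{definition}

Thus $w$ counts the levels through which a term must still pass before it can be masked.

\begin{Proposition}\label{tower}
If $\mathcal P_I$ holds, then there are textures $T,T'$ in $\Omega$ such that
\[
\M(\Xi_0+T')-\M(T)=O^*(1/b).
\]
\end{Proposition}

\noindent\textbf{Proof}: \emph{Step 1: in $\mathcal P_i$ we may take $Y_0=0$.} Let $P(y)=\sum_{p=1}^K(-y)^p$. By Lemma \ref{poly}, $P(Y_0)$ is maskable. Add the two textures which mask it, independently, to $T$ and to $T'$. By \eqref{rule}, this multiplies $1+\sum_wY_w$ by $1+P(Y_0)$. The product is
\[
1+\sum_{w\ge1}(1+P(Y_0))Y_w+O(b^{-K}).
\]
By Lemma \ref{poly} the new terms have the required properties.
\medskip

\noindent\emph{Step 2: one column.} Assume $\mathcal P_{i+1}$ with $Y_0=0$. Let $F$ be the sum of independent copies of $T$ in the $b$ blocks of a column. Let $F'$ be obtained by replacing the copy in a uniformly chosen block by a copy of $\Xi_{i+1}+T'$. If $Y_{w,l}$ is the translate of $Y_w$ to the $l$-th block, then
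\[
\M(F')=\M(F)\Big(1+\sum_{w\ge0}U_w\Big)+O^*(b^{-K}),\qquad U_w=\frac1b\sum_{l=1}^bY_{w+1,l}.
\]
By orthogonality,
\begin{equation}\label{col}
U_w=O\big(b^{-1/2}\,b^{-1-(d-2)(w+1)/2}\big)=O\big(b^{-D/2}\,b^{-1-(d-2)w/2}\big).
\end{equation}
For $w\le i$, the series $b^{-w}U_w=\sum_lb^{-w-1}Y_{w+1,l}$ is maskable in the column by Lemma \ref{sums}(b).

Expand $\log_K(1+\sum_wU_w)=\sum_wU_w'$, where $U_w'$ collects the monomials whose indices add up to $w$. Then $U'_w$ also satisfies \eqref{col}. The series $b^{-w}U_w'$ is a fixed polynomial in the series $b^{-w'}U_{w'}$ with $w'\le w$, so it is maskable for $w\le i$. We have
\[
\M(F')=\M(F)\exp_K\Big(\sum_wU_w'\Big)+O^*(b^{-K}).
\]

\noindent\emph{Step 3: all columns.} Let $Z_w$ be the sum of the translates of $U_w'$ to the $b^D$ columns of a block of level $i$. By \eqref{col} and orthogonality, $Z_w=O(b^{-1-(d-2)w/2})$. By Lemma \ref{sums}(b), $b^{-w}Z_w$ is maskable in the block for $w\le i$.

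The independent sum of the copies of $F$ over the columns is a texture $\widetilde T$. The sum of the copies of $F'$ has the form $\Xi_i+\widetilde T'$, where $\widetilde T'$ is a texture. Lemma \ref{sums}(a) gives
\[
\M(\Xi_i+\widetilde T')=\M(\widetilde T)\exp_K\Big(\sum_wZ_w\Big)+O^*(b^{d-K}).
\]
We expand $\exp_K$ and again collect the monomials according to the sum of their indices. Since $K$ is arbitrary, Lemma \ref{poly} gives $\mathcal P_i$.

By induction $\mathcal P_0$ holds. All the series $Y_w$ in it are $O(1/b)$, which proves the proposition. \qed

\section{Detection boundary}

We can now prove the main theorem. Let
\[
a_1=\frac{s-m}{2s+d},\qquad a_2=\frac{2s-1}{4s+d}.
\]

\begin{thm}\label{main}
Let $d\ge2$, $0<\rho_0<1$ and $u\ge0$. Define $a^*$ as follows:
\begin{enumerate}
\item[(i)] if $m=0$ and $s>0$, then $a^*=\max\{a_1,\ a_2-u/2\}$;
\item[(ii)] if $m\ge1$ and $(d-2)(s-m)\le2m+1$, then $a^*=a_1$.
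\end{enumerate}
In both cases
\[
\lim_{n\to\infty}\mathcal R_n(n^{-a},\rho_0n^{-u})=
\begin{cases}0&\text{if }a<a^*,\\ 1&\text{if }a>a^*.\end{cases}
\]
In case {\rm(i)} this remains true if the jump is required to be nonnegative on the whole edge.
\end{thm}

\noindent\textbf{Proof}: On $\mathcal E_m(\Delta,\rho)$ we have $\|J\|_\infty\ge\Delta$ and $\|J\|_2\ge\Delta\sqrt\rho$. So the case $a<a^*$ follows from Theorem \ref{upper}. From now on let $a^*<a'<a$.
\medskip

\noindent\emph{Step 1: parameters.} The class $\mathcal E_m(n^{-a},\rho_0n^{-u})$ grows with $u$. We may therefore assume that $u\le2(a_2-a_1)_+$ in case (i) and that $u=0$ in case (ii). For $m=0$,
\begin{equation}\label{diff}
a_2-a_1=\frac{s(d-2)-d}{(4s+d)(2s+d)} .
\end{equation}
Hence $u<D/(2s+d)$ in both cases.

If $m=0$ and $s(d-2)>d$, let $\theta=(d+2)/(2s-1)$. Otherwise let $\theta=d-2$. Then Theorem \ref{cell} applies. Put $\eta=d-2-\theta$, and choose $\tau$ with $(1-2\tau)^D>\rho_0$. For a large fixed integer $N$ let
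\[
b=\lfloor n^{1/N}\rfloor,\qquad I=\Big\lfloor\frac{a'N}{s-m}\Big\rfloor,\qquad t=\lfloor uN\rfloor,\qquad A=\frac{h_y^s}b,\qquad\mu^2=nA^2h_x^Dh_y .
\]
Then $\mu^2=O(b^{N-(2s+d)I})$. We choose $N$ so large that
\begin{gather}
(s-m)(I+2)+1<aN,\qquad t<DI,\label{c1}\\
\mu^2=O(b^{-C_0-2}),\qquad\mu^4b^{\eta I-(2+\theta)t}=O(b^{-2C_0-d}).\label{c2}
\end{gather}
Let us check that this is possible. The constant $C_0$ does not depend on $N$. The first three conditions follow from $a_1<a'<a$ and $u<D/(2s+d)$, and so does the fourth if $\eta=0$. If $\eta>0$, then $2+\theta=1/a_2$ and $4s+2d-\eta=2s(2+\theta)$. Therefore, as $N\to\infty$,
\[
\frac{2N-(4s+2d-\eta)I-(2+\theta)t}{N}\longrightarrow2-\frac{2a'+u}{a_2}<0,
\]
which gives the fourth condition.
\medskip

\noindent\emph{Step 2: property $\mathcal P_I$.} Take the cell field $\Phi$ from Theorem \ref{cell} with $W=t+I$. A function $v$ on $\Omega$ is transferred to a cell by taking a translate of $Av(x/h_x,y/h_y)$. Kernels are transferred by doing this in each variable. If $\|v\|_{C^s}\le1$, the transferred function has $C^s$ norm $O(1/b)$ and $L^2$ norm at most $\mu/\sqrt n$. If $H$ is a kernel in $k$ variables, the transferred kernel has squared norm $n^{-k}\mu^{2k}\|H\|_2^2$.

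Let $\Xi_I$ be the transferred field $\Phi$ with probability $b^{-t}$, and zero otherwise. In the first case we call the cell active. The series $\M(\Xi_I)$ has no term of degree one. Its terms of degree greater than $K$ add up to $O(b^{-K})$, because $\mu=O(1/b)$. For $2\le k\le K$ write
\[
\E\Phi^{\otimes k}=H_{k,t}+\sum_{w=1}^I\big(H_{k,t+w}-H_{k,t+w-1}\big)+\big(\E\Phi^{\otimes k}-H_{k,t+I}\big).
\]
Number these terms by $w=0,\dots,I+1$. Multiply each by $b^{-t}/k!$, symmetrize it, transfer it to the cell, and sum over $k$. This gives series $Y_0,\dots,Y_{I+1}$ with
\[
\M(\Xi_I)=1+\sum_{w=0}^{I+1}Y_w+O(b^{-K}).
\]
For $w\le I$, the $w$-th term has $\nu_\Omega\le2b^{t+w}$. So $b^{-w}Y_w$ is maskable, by \eqref{normal} and Lemmas \ref{start} and \ref{poly}.

The first condition in \eqref{c2} gives $Y_0=O(1/b)$. For $1\le w\le I+1$, Theorem \ref{cell} and \eqref{c2} give
\begin{align*}
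|Y_w|_\lambda^2&\le C_\lambda b^{-2t}\sum_{k=2}^K(\mu^2b^{C_0})^k\,b^{-\theta(t+w-1)}\\
&\le C_\lambda\,\mu^4b^{2C_0+\theta-(2+\theta)t}\,b^{\eta(I+1)}\,b^{-(d-2)w}\le C_\lambda b^{-2-(d-2)w}.
\end{align*}
Thus $\mathcal P_I$ holds with $T=T'=0$.
\medskip

\noindent\emph{Step 3: the two hypotheses.} Let $T,T'$ now be the textures from Proposition \ref{tower}, and put
\[
f=\frac{1+T}{\int_\Omega(1+T)},\qquad f'=\frac{1+T'+\Xi_0}{\int_\Omega(1+T'+\Xi_0)} .
\]
Both denominators are $1+O(1/b)$. Since $L>1$, we have $f\in\mathcal S$ for large $n$.

The construction of $\Xi_0$ selects $b^{DI}$ cells with disjoint bases. Over the base of each active cell, let $g$ be the function whose graph is the rescaled graph of $G$. There it has Lipschitz constant $O(h_y/h_x)\le1$. Two different selected cells lie in different columns of some common block. So by \eqref{gap} the function $g$ is $1$-Lipschitz on the union of these bases. It extends to a $1$-Lipschitz function from $[0,1]^D$ to $[1/4,3/4]$.

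Let $f_1$ be the sum of the transferred functions $u_1$ over the active cells. Let $f_0$ be $1+T'$ plus the corresponding sum of the functions $u_0$. Divide both by the denominator of $f'$. Their $C^s$ norms are $O(1/b)$ and $1+O(1/b)$. Hence $f'$ has an edge of index $m$, and for $m=0$ its jump is nonnegative.

On a fraction $(1-2\tau)^D$ of the base of each active cell, \eqref{c1} gives
\[
|J|\ge Ah_y^{-m}/2\ge c\,b^{-(s-m)(I+2)-1}\ge n^{-a}
\]
for large $n$. The number of active cells is binomial with mean $b^{DI-t}\to\infty$. Also $b^{DI}h_x^D\to1$ and $b^{-t}\ge n^{-u}$. Therefore $f'\in\mathcal E_m(n^{-a},\rho_0n^{-u})$ with probability tending to one.

By Lemma \ref{tv}, the Poisson processes with intensities $4n(1+T)$ and $4n(1+T'+\Xi_0)$ are at total variation distance $O(1/b)$. With probability tending to one each of them has at least $n$ points. Given the intensity and the number of points, $n$ points chosen at random without replacement form a sample from $f$ or from $f'$, respectively. So the two mixtures of sample laws are at distance $o(1)$, and the sum of the two errors of every test is at least $1-o(1)$. \qed
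\medskip

The theorem also gives the exponent when the jump is measured in an $L^q$ norm.

\begin{corollary}
Let $m=0$ and $1\le q\le\infty$. Let $H_0$ consist of the densities which have an edge with $\|J\|_q\ge n^{-a}$. The minimax risk tends to $0$ if $a<a_q^*$ and to $1$ if $a>a_q^*$, where
\[
a_q^*=\frac s{2s+d}+\min\Big\{1,\frac2q\Big\}\frac{\big(s(d-2)-d\big)_+}{(4s+d)(2s+d)} .
\]
\end{corollary}

\noindent\textbf{Proof}: For the first claim use Theorem \ref{upper} and \eqref{diff}, together with the inequalities $\|J\|_q\le\|J\|_\infty$ for all $q$, $\|J\|_q\le\|J\|_2$ for $q\le2$, and $\|J\|_q\le\|J\|_2^{2/q}\|J\|_\infty^{1-2/q}$ for $q>2$.

For the second, note that $\|J\|_q\ge\Delta\rho^{1/q}$ on $\mathcal E_0(\Delta,\rho)$. Apply Theorem \ref{main} with $u=0$ if $q\le2$, and with $u=2(a_2-a_1)_+$ if $q>2$. \qed

\begin{remark}\label{simple}
The random background cannot be omitted. Let $m=0$ and $u=0$, and replace $\mathcal S$ by one known density $f^\circ\in\mathcal S$. In $L_n$ use $\psi-\int\psi f^\circ$ instead of $\psi$, and take for $h$ a small multiple of $\Delta^{1/s}$. By \eqref{energy}, applied to $f-f^\circ$, the expectation is at least $c\Delta^2h$ under $H_0$, and it is zero under $f^\circ$. The first inequality in \eqref{var} still holds. So this test is consistent for
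\[
a<\frac{s}{2s+1+d/2}.
\]
For $d\ge3$ and every $s>0$, this bound is strictly greater than $a^*$.
\end{remark}

\begin{example}
For a discontinuity in dimension $d=3$, with $u=0$, the exponents are as follows.
\[
\begin{array}{l|cccc}
s&1&2&3&4\\ \hline
a_1\ (\text{largest coefficient})&1/5&2/7&1/3&4/11\\
a_2\ (\text{energy})&1/7&3/11&1/3&7/19\\
a^*\ (\text{detection boundary})&1/5&2/7&1/3&7/19\\
\text{attained against one known density}&2/9&4/13&6/17&8/21
\end{array}
\]
\end{example}

\begin{remark}
Theorem \ref{main} determines the exponents, but not the factors $n^{o(1)}$ on the boundary. The fraction $\rho_0$ may be arbitrarily close to one, but the proof needs the gaps between the columns and does not cover $\rho_0=1$ with $u=0$. For $m\ge1$ and $(d-2)(s-m)>2m+1$ the boundary is not determined here.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Alpert} B. Alpert, A class of bases in $L^2$ for the sparse representation of integral operators, SIAM J. Math. Anal. 24 (1993).

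\bibitem{ACD} E. Arias-Castro, E. J. Cand\`es, A. Durand, Detection of an anomalous cluster in a network, Ann. Statist. 39 (2011).

\bibitem{ACHZ} E. Arias-Castro, E. J. Cand\`es, H. Helgason, O. Zeitouni, Searching for a trail of evidence in a maze, Ann. Statist. 36 (2008).

\bibitem{BPP} I. Benjamini, R. Pemantle, Y. Peres, Unpredictable paths and percolation, Ann. Probab. 26 (1998).

\bibitem{BN} A. D. Bull, R. Nickl, Adaptive confidence sets in $L^2$, Probab. Theory Related Fields 156 (2013).

\bibitem{CL} T. T. Cai, M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Ann. Statist. 39 (2011).

\bibitem{CJKL} C. L. Canonne, A. Jain, G. Kamath, J. Li, The price of tolerance in distribution testing, arXiv:2106.13414.

\bibitem{Car} A. Carpentier, Testing the regularity of a smooth signal, Bernoulli 21 (2015).

\bibitem{CZ} S. Chatterjee, O. Zeitouni, Thresholds for detecting an anomalous path from noisy environments, Ann. Appl. Probab. 28 (2018).

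\bibitem{CDW} B. \'Cmiel, K. Dziedziul, B. Wolnik, The smoothness test for a density function, arXiv:1809.02691.

\bibitem{HLP} G. H. Hardy, J. E. Littlewood, G. P\'olya, Inequalities, 2nd ed., Cambridge University Press, 1952.

\bibitem{KMWB} L. Kania, T. Manole, L. Wasserman, S. Balakrishnan, Testing imprecise hypotheses, arXiv:2510.20717.

\bibitem{KT} A. P. Korostelev, A. B. Tsybakov, Minimax Theory of Image Reconstruction, Lecture Notes in Statistics 82, Springer, 1993.

\bibitem{LP} G. Last, M. Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.

\bibitem{LNS} O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999).

\bibitem{Ofir} N. Ofir, M. Galun, S. Alpert, A. Brandt, B. Nadler, R. Basri, On detection of faint edges in noisy images, arXiv:1706.07717.

\end{thebibliography}

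\end{document}
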